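# A short solution of the static variance control problem for a mixed moving average streamflow model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshioka, Tanaka, Yoshioka and Hashiguchi minimized the variance of a river discharge over a family of static feedback controllers, subject to a quadratic cost constraint and a prescribed mean. Their inflow is a stationary, subcritical superposition of branching processes with immigration, with finite mean and variance. Their proof solves two backward Kolmogorov equations for a Markovian lift and then passes formally to infinite dimension. We give a short proof that covers the finite- and infinite-dimensional cases at once. The controlled discharge splits into two uncorrelated parts, one of which is a multiple of the exponentially smoothed inflow. The variance and the cost follow from this splitting, and the optimal controller follows from the monotonicity of one scalar function. Only the mean and autocovariance of the inflow are needed, and we derive both from the model. We also correct a misprinted optimal value.

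## 1. Introduction

### 1.1 Background

The discharge of a river mixes fast and slow runoff, and its autocorrelation often decays more slowly than any exponential. Such memory can be modeled by superposing processes with different reversion rates. The idea goes back to the superposed Ornstein–Uhlenbeck processes of Barndorff-Nielsen [1]. Yoshioka [2] added self-exciting jumps and obtained the superposition of continuous-state branching processes with immigration, or supCBI process.

An operator sees the total discharge but not the components of the superposition. Yoshioka et al. [3] therefore studied controllers that use the discharge alone. Their main results, Propositions 7 and 8 of [3], solve the resulting cost-constrained variance minimization for finite and for continuous superpositions, respectively.

The only earlier proof of which we are aware is the original one. For a superposition of $n$ components, it sets up two backward Kolmogorov equations (BKEs) in $n+1$ variables and substitutes a quadratic ansatz into each. It then solves for the coefficients, cancels the resulting double sums by symmetrization, and refers to another paper for verification. The continuous case uses a formal limit of these equations.

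### 1.2 Objective and contribution

We prove both results by one elementary argument. Let $Y$ be the inflow and $Z$ a suitable exponential moving average of it. Up to a constant, the controlled discharge is

$$X=(Y-Z)+qZ,$$

where $q$ is fixed by the prescribed mean. The two summands are uncorrelated, and the control rate is a multiple of the first. The objective and the cost are therefore both determined by $\mathrm{Var}[Z]$. No BKE, ansatz, verification theorem or limit in $n$ is needed, and no result of [2] or [3] is used.

The ingredients are classical. The formula for the variance of an exponentially smoothed stationary signal appears in the theory of blending in a mixed tank; see Danckwerts [4]. The autocovariance of $Y$ was found in [2], where the continuous superposition is treated heuristically and as a limit in law. We derive it by adapting the martingale representation of a Hawkes intensity, as in Bacry, Dayri and Muzy [5, Proposition 1]. Descriptions of related models by a jump measure with an affine compensator appear in Yoshioka [6] and Karbach and Kloster [7]. Our contribution is the observation that these tools give the whole solution of the control problem.

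**Section 2** states the problem. **Section 3** solves it, the main result being **Proposition 4**. **Section 4** applies the same calculation to the extended problem of [3], and **Section 5** concludes. **Appendix A.1** computes the moments of the inflow. **Appendix A.2** shows that the inflow exists, which is not needed in the optimization argument.

## 2. Mathematical model

### 2.1 Discharge

The discharge is $Q_t=C_t+\underline Q+Y_t$ for $t\in\mathbb R$. Here $\underline Q\ge0$ is a constant baseflow, $C$ is the water added or abstracted, and $Y$ is the inflow.

Let $A>0$ and $B\ge0$. Let $\pi$ be a probability measure and $\nu$ a nonzero measure, both on $(0,\infty)$. As in [3], assume

$$R=\int\frac{\pi(\mathrm dr)}{r}<\infty,\qquad M_k=\int z^k\,\nu(\mathrm dz)<\infty\quad(k=1,2),\qquad D=1-BM_1>0. \tag{1}$$

The jumps of the inflow form an adapted point measure $N(\mathrm ds,\mathrm dr,\mathrm dz)$ with at most one atom at each time. An atom $(s,r,z)$ is a jump of size $z$ at time $s$, which then recedes at rate $r$. Thus, for Borel sets $E\subset(0,\infty)$,

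$$Y_t(E)=\int_{(-\infty,t]\times E\times(0,\infty)}z\,e^{-r(t-s)}\,N(\mathrm ds,\mathrm dr,\mathrm dz),\qquad Y_t=Y_t((0,\infty)). \tag{2}$$

The predictable compensator of $N$ is

$$\widehat N(\mathrm ds,\mathrm dr,\mathrm dz)=\{A\pi(\mathrm dr)+rB\,Y_{s-}(\mathrm dr)\}\,\nu(\mathrm dz)\,\mathrm ds. \tag{3}$$

The supCBI process is a stationary solution of (2)–(3) with finite mean. This is the model (2)–(4) of [3], written in terms of its jump measure.

***Proposition 1:*** *Under (1), put $\sigma^2=AM_2/(2D^2)$. The supCBI process is square integrable, with*

$$m:=\mathbb E[Y_t]=\frac{AM_1R}{D},\qquad \Gamma(\tau):=\mathrm{Cov}[Y_t,Y_{t+\tau}]=\sigma^2\int\frac{e^{-Dr|\tau|}}{r}\,\pi(\mathrm dr). \tag{4}$$

*In particular, $V:=\mathrm{Var}[Y_t]=\sigma^2R>0$.*

The proof is in **Appendix A.1**. Sections 3 and 4 use nothing about $Y$ except joint measurability and (4).

### 2.2 Markovian lift

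The finite-dimensional model of [3] is the case $\pi=\sum_{i=1}^nc_i\delta_{r_i}$. Its components $Y^{(r_i)}_t=Y_t(\{r_i\})$ are driven by independent Poisson random measures $\mu_i$ with intensity $\mathrm dw\,\nu(\mathrm dz)\,\mathrm ds$, and

$$N(\mathrm ds,\{r_i\},\mathrm dz)=\mu_i\big((0,\,c_iA+r_iBY^{(r_i)}_{s-}],\mathrm dz,\mathrm ds\big)$$

has compensator (3). Since $\pi$ is arbitrary below, this case needs no separate treatment.

### 2.3 Controller design

The controller is

$$C_t=u\int_{-\infty}^te^{-\rho(t-s)}(Q_s+W)\,\mathrm ds,\qquad \rho>0,\quad \rho>u,\quad W\in\mathbb R.$$

Put

$$h=\rho-u>0,\qquad q=\rho/h>0,\qquad\text{so that}\qquad(\rho,u)=(qh,(q-1)h). \tag{5}$$

The shifted discharge $X_t=Q_t-q\underline Q-(q-1)W$ satisfies

$$X_t=u\int_{-\infty}^te^{-\rho(t-s)}X_s\,\mathrm ds+Y_t. \tag{6}$$

We consider jointly measurable solutions with $\sup_t\mathbb E|X_t|<\infty$, a class that contains every integrable stationary solution. The control rate is the time derivative of $C$, namely

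$$c_t=-hX_t+\rho Y_t. \tag{7}$$

### 2.4 Optimization problem

Let $\hat Q>0$ be the target discharge, and let $\hat X=\hat Q-q\underline Q-(q-1)W$. The objective and the cost are

$$J=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T(X_t-\hat X)^2\,\mathrm dt,\qquad K=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^Tc_t^2\,\mathrm dt.$$

The target must be met on average. We shall see that $\mathbb E[X_t]=qm$, so this requirement reads $\hat X=qm$. With the choice $W=0$ made in [3], it fixes $q=\hat Q/(\underline Q+m)$. The problem solved in Propositions 7 and 8 of [3] is then the following:

$$\text{given }q>0\text{ and }\bar K>0,\text{ with }\hat X=qm,\text{ minimize }J\text{ over the pairs (5) subject to }K\le\bar K. \tag{8}$$

## 3. Solution to the optimization problem

### 3.1 Controlled discharge

Define the smoothed inflow

$$Z_t=\int_0^\infty he^{-hs}\,Y_{t-s}\,\mathrm ds.$$

***Proposition 2:*** *Equation (6) has a unique solution in the class of Section 2.3. It is given by*

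$$X=(Y-Z)+qZ,\qquad\text{and}\qquad c=u\,(Y-Z). \tag{9}$$

*Proof.* Let $\lambda>0$, and let $f$ be a measurable process bounded in $L^1(\mathbb P)$. Then $\int_{-\infty}^te^{-\lambda(t-s)}f_s\,\mathrm ds$ is the only locally absolutely continuous, $L^1$-bounded solution of $U'=-\lambda U+f$. Indeed, two solutions differ by $\xi e^{-\lambda t}$ for a random variable $\xi$, and boundedness as $t\to-\infty$ forces $\xi=0$.

Take $U=X-Y$. By this fact with $\lambda=\rho$, equation (6) is equivalent to

$$U'=-\rho U+u(U+Y)=-hU+uY.$$

By the same fact with $\lambda=h$, this is equivalent to $U=(u/h)Z=(q-1)Z$. Substitution into (7) gives $c=(\rho-h)Y-uZ=u(Y-Z)$. □

### 3.2 Variance and cost

Define

$$S(h)=\int_0^\infty he^{-h\tau}\,\Gamma(\tau)\,\mathrm d\tau=\sigma^2\int\frac1r\,\frac{h}{Dr+h}\,\pi(\mathrm dr), \tag{10}$$

where the second equality follows from (4).

***Proposition 3:*** *For every pair (5) and every $\hat X\in\mathbb R$, we have $\mathbb E[X_t]=qm$ and*

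$$J=(\hat X-qm)^2+V+(q^2-1)S(h), \tag{11}$$

$$K=u^2\,(V-S(h))=(1-q)^2\sigma^2\int\frac{Dh^2}{Dr+h}\,\pi(\mathrm dr). \tag{12}$$

*Proof.* Clearly $\mathbb E[Z_t]=m$. The difference of two independent exponential variables of rate $h$ has density $\frac h2e^{-h|\tau|}$, and $\Gamma$ is even and bounded. Hence, by Fubini's theorem,

$$\mathrm{Var}[Z_t]=\int_0^\infty\!\!\int_0^\infty h^2e^{-h(s+s')}\,\Gamma(s-s')\,\mathrm ds\,\mathrm ds'=\int_0^\infty he^{-h\tau}\,\Gamma(\tau)\,\mathrm d\tau=\mathrm{Cov}[Y_t,Z_t].$$

Thus $Y_t-Z_t$ and $Z_t$ are uncorrelated. Their means are $0$ and $m$, and their variances are $V-S(h)$ and $S(h)$. By (9),

$$\mathbb E[X_t]=qm,\qquad \mathrm{Var}[X_t]=V-S(h)+q^2S(h),\qquad \mathbb E[c_t^2]=u^2(V-S(h)).$$

These quantities do not depend on $t$, so time averaging gives (11) and the first equality in (12). The second equality follows from (5), (10) and $V=\sigma^2R$. □

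### 3.3 Closed-form solution

***Proposition 4:*** *Assume (1), with $\pi$ discrete or not. Regard $J$ and $K$ in problem (8) as functions of $h>0$.*

*(a) If $q=1$, then $J=V$ and $K=0$. The minimizers are the pairs with $u=0$ and arbitrary $\rho>0$.*

*(b) If $q>1$ (water is added), then $J$ increases strictly from $V$ to $q^2V$. The constrained infimum is $V$. It is approached as $h\downarrow0$ and is not attained.*

*(c) If $0<q<1$ (water is abstracted), then $J$ decreases strictly from $V$ to $q^2V$. There is exactly one $\bar h>0$ such that*

$$(1-q)^2\sigma^2\int\frac{D\bar h^2}{Dr+\bar h}\,\pi(\mathrm dr)=\bar K.$$

*The unique minimizer is $(\rho,u)=(q\bar h,-(1-q)\bar h)$, and*

$$\min J=V-(1-q^2)S(\bar h)=\sigma^2\int\frac1r\,\frac{Dr+q^2\bar h}{Dr+\bar h}\,\pi(\mathrm dr)\in(q^2V,V). \tag{13}$$

*Proof.* Since $\hat X=qm$, (11) reads $J=V+(q^2-1)S(h)$. If $q=1$, then $u=0$, which gives (a).

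Let $q\ne1$. For each $r>0$, the ratio $h/(Dr+h)$ increases strictly from $0$ to $1$ as $h$ runs through $(0,\infty)$. By (10), (12), and dominated and monotone convergence, $S$ and $K$ are continuous and strictly increasing, with ranges $(0,V)$ and $(0,\infty)$. Hence $K(\bar h)=\bar K$ has a unique solution, and the feasible set is $(0,\bar h]$. The function $J$ is strictly increasing if $q>1$ and strictly decreasing if $q<1$, with limits $V$ at $0$ and $q^2V$ at $\infty$. This proves (b) and (c). □

Taking $\pi=\sum_ic_i\delta_{r_i}$ gives Proposition 7 of [3], and general $\pi$ gives its Proposition 8. The formulas and bounds in Propositions 1–6 of [3] are also contained in **Propositions 3 and 4**.

***Remark 1:*** Propositions 7(c) and 8(f) of [3] print the optimal value as the variance of the inflow. This conflicts with the strict monotonicity in Proposition 5 of that paper. The correct value is (13), and the optimal controller is unaffected. In addition, equation (32) of [3] should have $Y_t$ in place of $\mathrm dY_t$. Its equation (46) and the variance formula after it each omit factors of $D$, which (4), (10) and (11) restore.

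***Remark 2:*** For any fixed $W$, the mean requirement reads $q(\underline Q+m+W)=\hat Q+W$. **Proposition 4** applies whenever this determines a positive $q$. Optimizing over $W$ as well would allow $q$ to vary, and is a different problem from (8).

## 4. Application to an extended model

Section 4.5 of [3] also limits how much the flow may be modified. It does so by bounding the time average $P$ of $\mathbb E[(X_t-Y_t)^2]$. Since $X-Y=(q-1)Z$, we immediately obtain

$$P=(1-q)^2\,(m^2+S(h)), \tag{14}$$

which recovers equations (65)–(67) of [3].

***Proposition 5:*** *Assume (1) and $0<q<1$. Add the constraint $P\le\bar P$ to (8), and put $\bar S=\bar P/(1-q)^2-m^2$. If $\bar S\le0$, no controller is feasible. Otherwise the unique minimizer is the pair (5) with $h=\bar h$ if $\bar S\ge V$, and with $h=\min\{\bar h,S^{-1}(\bar S)\}$ if $0<\bar S<V$.*

*Proof.* By (14), the new constraint is $S(h)\le\bar S$. The function $S$ is an increasing bijection from $(0,\infty)$ onto $(0,V)$. Since $J$ is strictly decreasing, the largest feasible $h$ is the unique minimizer. □

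## 5. Conclusion

The static control problem of [3] depends on the inflow only through its mean and autocovariance. The objective, the cost and the flow modification are all expressed through the variance $S(h)$ of the smoothed inflow, and the monotonicity of $S$ and $K$ determines the optimum. The Markovian lift remains useful for evaluating the integrals numerically, but the proof does not need it. The argument relies on the linear controller and the quadratic criteria, and does not address nonlinear feedback.

## Appendix A

### A.1 Proof of Proposition 1

We use two standard facts [8, Theorems II.1.8 and II.1.33]. Let $\Lambda=\mathbb E[\widehat N]$. First, $\mathbb E\int f\,\mathrm dN=\int f\,\mathrm d\Lambda$ for deterministic $f\ge0$. Second, since $\widehat N$ is continuous in time, deterministic $f,g\in L^1(\Lambda)\cap L^2(\Lambda)$ satisfy the isometry

$$\mathbb E\Big[\int f\,\mathrm d(N-\widehat N)\int g\,\mathrm d(N-\widehat N)\Big]=\int fg\,\mathrm d\Lambda. \tag{A.1}$$

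Both facts extend from finite time intervals to $\mathbb R$ by truncation. In integrals against $\mathrm ds$, we may replace $Y_{s-}$ by $Y_s$.

**Mean.** The measure $\eta(\mathrm dr)=\mathbb E[Y_t(\mathrm dr)]$ is finite and does not depend on $t$. Taking expectations in (2) gives

$$\eta(\mathrm dr)=AM_1r^{-1}\pi(\mathrm dr)+BM_1\,\eta(\mathrm dr).$$

Hence $\eta(\mathrm dr)=AM_1(Dr)^{-1}\pi(\mathrm dr)$, whose total mass is $m$. By (3),

$$\Lambda=\frac AD\,\pi(\mathrm dr)\,\nu(\mathrm dz)\,\mathrm ds.$$

**Autocovariance.** Put $g_t(s,r,z)=z\,e^{-Dr(t-s)}\mathbf 1_{\{s\le t\}}$. By (1), it belongs to $L^1(\Lambda)\cap L^2(\Lambda)$. For $v\le t$,

$$(1-D)\,r\int_v^te^{-Dr(t-s)}e^{-r(s-v)}\,\mathrm ds=e^{-Dr(t-v)}-e^{-r(t-v)}.$$

Using (3), $BM_1=1-D$, and then (2) with Tonelli's theorem, we obtain

$$\int g_t\,\mathrm d\widehat N=m+(1-D)\int_{-\infty}^t\!\int r\,e^{-Dr(t-s)}\,Y_s(\mathrm dr)\,\mathrm ds=m+\int g_t\,\mathrm dN-Y_t.$$

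All terms are almost surely finite, so

$$Y_t-m=\int g_t\,\mathrm d(N-\widehat N).$$

By (A.1), $Y_t$ is square integrable, and for $\tau\ge0$,

$$\Gamma(\tau)=\int g_t\,g_{t+\tau}\,\mathrm d\Lambda=\frac{AM_2}{D}\int\frac{e^{-Dr\tau}}{2Dr}\,\pi(\mathrm dr).$$

This is (4). □

### A.2 Existence of the inflow

We show that (2)–(3) has a stationary solution with finite mean whenever (1) holds. The construction by generations is that of Hawkes and Oakes [9].

Let $N_0$ be a Poisson random measure with intensity $\widehat N_0=A\pi(\mathrm dr)\nu(\mathrm dz)\mathrm ds$. Given $N_0,\dots,N_k$, define $Y^k$ from $N_k$ by (2). Then let $N_{k+1}$ be conditionally Poisson with intensity

$$\widehat N_{k+1}=rB\,Y^k_{s-}(\mathrm dr)\,\nu(\mathrm dz)\,\mathrm ds.$$

By induction,

$$\mathbb E[\widehat N_k]=A(BM_1)^k\,\pi(\mathrm dr)\nu(\mathrm dz)\mathrm ds,\qquad \mathbb E[Y^k_t(\mathrm dr)]=AM_1(BM_1)^k\,r^{-1}\pi(\mathrm dr).$$

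In particular, every intensity is almost surely $\sigma$-finite, so the recursion is well defined.

Put $N=\sum_kN_k$ and $Y=\sum_kY^k$. Then (2) holds, and $\mathbb E[Y_t]<\infty$ because $BM_1<1$. The construction is invariant under time shifts, so $Y$ is stationary. No intensity charges a single time, so almost surely no two atoms of $N$ share a time.

It remains to identify the compensator. Let $\mathcal F_a$ be generated by the restrictions of all the $N_j$ to times at most $a$. Up to time $a$, the intensity of each generation depends only on the preceding generation up to time $a$. Therefore, given $\mathcal F_a$ and $N_0,\dots,N_{k-1}$, the restriction of $N_k$ to times after $a$ is still Poisson with intensity $\widehat N_k$. It follows that

$$\mathbb E\big[\mathbf 1_F\,N_k((a,b]\times H)\big]=\mathbb E\big[\mathbf 1_F\,\widehat N_k((a,b]\times H)\big]$$

for $F\in\mathcal F_a$, $b>a$ and Borel $H\subset(0,\infty)^2$. Since $\widehat N_k$ is adapted and continuous in time, it is the predictable compensator of $N_k$. Summing over $k$ gives (3). □
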